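# Shared LoRA Rank in a Random Quadratic Model: Interference, Coding, and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) updates trained on different backbones can be summed, truncated by SVD, and deployed on all of them. We ask how much better any shared update of the same rank can be. We study one $n\times n$ module with a Kronecker-factored quadratic loss of effective dimension $s$, on $K$ backbones with independent Haar input and output orientations. Fix the adapter rank and condition numbers, and let $n\log n/s\ll K\ll n$. Over an explicit range of rank budgets, we determine the optimal shared loss within a factor $1+o(1)$. It is the value of a convex problem on a single backbone, and it is attained by summing LoRA factors with tight-frame codes. For projection curvature and equal singular values, the required rank is constant, then quadratic in $K$, and finally linear up to a logarithm. In the same model, truncated SVD can require nearly linear rank in $n$ where polylogarithmic rank suffices.

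## 1. Introduction

A shared adapter saves storage only if its rank is small. The sum of $K$ rank-$r$ LoRA updates [3] can have rank $Kr$, and then it costs as much as the library it replaces.

Kawamoto, Watanabe, and Kera [1] compress this sum by truncated SVD and observe little loss on seven CLIP backbones. Their theorem bounds cosines between updates. They point out that small cosines do not guarantee small changes in predictions, and they assess compression experimentally. Their earlier study [2] asks how interference scales with the number of backbones. The underlying question is: what is the smallest loss that any rank-$R$ update can achieve on $K$ backbones?

Our approach lets backbones share the inner coordinates of the LoRA factors. This creates $K^2$ cross terms, each of which a backbone sees only weakly. We choose codes that keep their total energy small. We then prove that the remaining interference is unavoidable, even for joint training with unrestricted update norm.

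All results concern one module with quadratic loss and independent Haar orientations on both sides (Sec. 3.1). In this model we contribute:

- An explicit shared update and, under the size conditions (5), a lower bound that matches it including the leading constant (Theorem 1).
- Three regimes for the required rank under projection curvature and equal singular values (Theorem 2).
- An example in which truncated SVD wastes an unbounded factor in rank, even after rescaling (Proposition 3).

## 2. Related Work

**Sharing and merging adapters.** Cross-backbone superposition is due to [1, 2]. For a common backbone, He et al. [4] impose the rank budget before merging. The closest optimality result is by Aharoni and Wolf [5]. They solve rank-constrained merging by a weighted SVD when tasks have different input covariances and one output metric. They also note that disjoint input subspaces permit exact separation. Here the output metric varies too, so that reduction is unavailable. Khan [6] gives information bounds that are linear in the number of weakly dependent tasks. We obtain a quadratic regime with a sharp constant.

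**Codes and penalties.** Concatenating factors and adding factors are both established merging rules [7]. Our construction interpolates between them. Its use of tight frames comes from code-division multiple access [8, 9]. Codes also appear in parameter superposition [10], where retrieval uses an explicit key. The penalty in our formula is a scaled square of the spectral $k$-support norm [11, 12].

**Uniform bounds for random maps.** Our main estimate is analogous to $\ell_1$ isometries from expanders [13] and to rank condensers [14]. Its proof uses Haar concentration [15] and a Gaussian comparison by polar decomposition [16].

## 3. Rank and Loss of Shared Updates

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_4$ for the operator, Frobenius, nuclear, and Schatten-4 norms. Singular values are in decreasing order. The constants $c,C>0$ are absolute and may change between lines.

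### 3.1 A response model

**Assumptions.** *(M1) Quadratic response.* A reference backbone has loss
$$L(Y)=\|H^{1/2}(Y-T)\Sigma^{1/2}\|_F^2,\qquad L(0)=1,$$
where $T\in\mathbb R^{n\times n}$ has rank $r$, $0\preceq H,\Sigma\preceq I$, and $\operatorname{tr}H=\operatorname{tr}\Sigma=s$. This is Kronecker-factored curvature [17]. Any two nonzero positive semidefinite factors can be scaled to this form, with $s$ the smaller of their ratios of trace to operator norm. Let $\kappa$ bound the ratio of largest to smallest nonzero eigenvalue in each factor.

*(M2) Independent orientations.* Backbone $i$ incurs loss $L(P_i^\top XQ_i)$ under the update $X$. The $2K$ matrices $P_i,Q_i$ are independent and Haar distributed on $O(n)$.

An attention layer with zero query and key weights realizes this model. Take $W_O=H^{1/2}P_i^\top$, $W_V=P_iWQ_i^\top$, and mean token $Q_iz$ with $\mathbb Ezz^\top=\Sigma$. Adapt $W_V$ under squared loss toward $H^{1/2}(W+T)z$. Haar invariance gives the orientation assumption (A2) of [1]. Our model additionally randomizes input coordinates and mixes heads.

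The *Solo* update is $P_iTQ_i^\top$, and the *Exact sum* is $S=\sum_iP_iTQ_i^\top$. Define
$$\mathcal L(X)=\frac1K\sum_{i=1}^KL(P_i^\top XQ_i),\qquad \mathcal E_R=\inf_{\operatorname{rank}X\le R}\mathcal L(X),\qquad \beta=\frac{Ks}{n}.$$
Thus $\mathcal E_R$ is the fraction of the Solo gain that sharing must give up. The infimum is taken after all orientations are known.

### 3.2 Coded sums

For a matrix $\theta$ with singular values $\sigma_a$, set
$$\Omega(\theta)=\min\Big\{\sum_a\frac{\sigma_a^2}{\rho_a}:\ 0\le\rho_a\le K,\ \sum_a\rho_a\le R\Big\},\tag{1}$$
with $0/0=0$. Define
$$\Phi_R=\min_\theta\ \{L(\theta)+\beta^2\Omega(\theta)\}.\tag{2}$$
For $R\le K$, Cauchy–Schwarz gives $\Omega(\theta)=\|\theta\|_*^2/R$.

Let $\theta=\sum_a\sigma_au_av_a^\top$ solve (2), and let $\rho$ attain (1). Put $R_a=\lfloor\rho_a\rfloor$ and discard indices with $R_a=0$. Set
$$\hat\sigma_a=\sigma_aR_a/\rho_a,\qquad \hat\theta=\sum_a\hat\sigma_au_av_a^\top.$$
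By the Schur–Horn theorem [18], there is a rank-$R_a$ orthogonal projection on $\mathbb R^K$ with constant diagonal. Let $\Gamma^a$ be $K/R_a$ times this projection. It is the Gram matrix of a unit-norm tight frame, and
$$\Gamma^a_{jj}=1,\qquad\sum_l(\Gamma^a_{jl})^2=K/R_a.\tag{3}$$
The *coded sum* is
$$X^{\rm code}=\sum_a\hat\sigma_a\sum_{j,l=1}^K\Gamma^a_{jl}\,(P_ju_a)(Q_lv_a)^\top.\tag{4}$$
Its rank is at most $\sum_aR_a\le R$. Backbone $j$ supplies the singular vectors of $P_j\theta Q_j^\top$, which minimizes its own penalized loss. Identity codes concatenate factors, and all-ones codes add them.

### 3.3 The optimal loss

**Theorem 1 (Rank–loss trade-off).** *Assume (M1)–(M2).*

*(a) If $\beta\ge1$, then $\mathbb E\,\mathcal L(X^{\rm code})\le(1+4/\beta)\Phi_R$.*

*(b) Let $0<\varepsilon<1$ and suppose that*
$$R\le\frac n2,\qquad Kr\log(e\kappa)\le c\varepsilon^3n,\qquad \max\Big\{1,\frac RK,\frac Rs\Big\}\log n\le c\varepsilon^3\beta.\tag{5}$$
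*Then $\mathcal E_R\ge(1-\varepsilon)\Phi_R$ with probability at least $1-Ce^{-c\varepsilon^2n}$.*

*Consequently, if (5) holds along a sequence with $\varepsilon\to0$, both $\mathcal E_R/\Phi_R$ and $\mathcal L(X^{\rm code})/\Phi_R$ converge to $1$ in probability.*

*Proof sketch.* The cross terms in (4) are uncorrelated, and (3) gives their total energy. For the lower bound, split each response into a small block containing $T$ and a complementary block. If the small blocks average to $\theta$, we show that the complementary blocks have average energy at least $(1-\varepsilon)\beta^2\Omega(\theta)$.

The difficulty is uniformity in $X$. There are order $nR$ parameters, and updates of nearly rank one concentrate too weakly for a direct union bound. We reveal singular directions in dyadic groups, so that each step pays only for the directions revealed so far. Supplementary Secs. A.1–A.5 give the full proof. ∎

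Within (5), sharing therefore acts as a regularizer on one backbone. No alignment between $T$ and the eigenvectors of $H$ or $\Sigma$ is assumed.

## 4. Applications

### 4.1 Rank needed for $K$ backbones

Suppose that $H,\Sigma$ are rank-$s$ projections and that $T=HT\Sigma$ has $r$ equal nonzero singular values. Then (Sec. A.6)
$$\Phi_R=\frac{r\beta^2}{r\beta^2+\min\{R,Kr\}}.\tag{6}$$

**Theorem 2 (Three regimes).** *In this setting, fix $r$ and $\eta\in(0,1)$, and let $R_\eta$ be the least $R$ with $\mathcal E_R\le\eta$. Let $n\to\infty$ with $s\ge2r$ and $Ks^2=o(n^2)$. With probability tending to one:*

1. *If $\beta\le1$, then $\mathcal E_r=0$.*
2. *If $\beta/\log n\to\infty$ and $K=o(n/\log n)$, then*
$$R_\eta=(1+o(1))\,\frac{1-\eta}{\eta}\,r\Big(\frac{Ks}{n}\Big)^2.$$
3. *If $\beta/\log n\to\infty$ and $K\ge n/\log n$, then for some $c_\eta>0$ depending only on $\eta$,*
$$\frac{c_\eta}{\log n}\,\frac{Ks^2}{n}\le R_\eta\le\frac{3Ks^2}{n}.$$

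Up to $n/s$ backbones can thus share one Solo adapter's rank without loss. In the middle regime the required rank is far below $Kr$, yet doubling $K$ quadruples it.

### 4.2 Exact sum and truncated SVD

In the setting of Sec. 4.1, put $\lambda=Ks^2/n^2$. Then $\mathbb E\mathcal L(S)\le\lambda$ and $\Phi_{Kr}=\lambda/(1+\lambda)$. If $\lambda\to0$ and (5) holds at $R=Kr$ with $\varepsilon\to0$, the Exact sum is asymptotically optimal at its own rank.

Its rank-$R$ truncation $S_R$, which is the compression used in [1], can be far from optimal.

**Proposition 3 (Failure of truncation).** *Assume (M1)–(M2) with projections $H,\Sigma$. Let $T=HT\Sigma$ have rank two and fixed singular values $\sigma_1>\sigma_2>0$. If $K=o(n)$, then with probability tending to one,*
$$\min_{R\le K}\ \inf_{t\in\mathbb R}\mathcal L(tS_R)\ge\sigma_2^2-o(1).$$
*In contrast, $\mathbb E\mathcal L(X^{\rm code})\le10\beta^2/R$ whenever $\beta\ge1$ and $R\le K$.*

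For example, take $s=\lceil\log^2n\rceil$ and $K=\lceil n/\log n\rceil$. The coded sum has vanishing loss at rank $\lceil\log^3n\rceil$. Rescaled truncation still has constant loss at rank $K$.

### 4.3 Detecting contributors

Coding preserves an inner-product test of the kind used in [1]. Suppose $\hat\theta\ne0$ and $K\le n$. Score a registered update $P\hat\theta Q^\top$ by
$$\langle X^{\rm code},P\hat\theta Q^\top\rangle_F\,/\,\|\hat\theta\|_F^2.$$
The mean is $1$ for a contributor and $0$ for an independently oriented outsider. Both variances are at most $3K/n$ (Sec. A.1). By Chebyshev's inequality, the threshold $1/2$ errs with probability at most $12K/n$. This test does not separate independent runs on one backbone.

## 5. Conclusion

Under (M1)–(M2) and (5), one convex problem gives the asymptotically optimal shared loss, and coded factor sums attain it. They can improve on truncated SVD by an unbounded factor in rank. Joint training improves on their loss only by a factor $1-o(1)$.

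The lower bound is asymptotic and makes no numerical prediction for the seven CLIP backbones of [1]. Nonquadratic losses, interactions between modules, and correlated orientations remain open.

## References

[1] K. Kawamoto, K. Watanabe, H. Kera. Backbone-specific LoRA geometry: Orthogonality, superposition, and provenance. arXiv:2611.27201, 2026.

[2] K. Watanabe, H. Kera, K. Kawamoto. LoRA superposition across pretrained models. arXiv:2610.30691, 2026.

[3] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[4] Z. He et al. Compress then merge: From multiple LoRAs into one low-rank adapter. arXiv:2606.03723, 2026.

[5] G. Aharoni, L. Wolf. Implicit orthogonal routing in LoRA merging. arXiv:2612.16644, 2026.

[6] A. Khan. Capacity and redundancy trade-offs in multi-task learning. arXiv:2607.16554, 2026.

[7] J. Zhang et al. LoRI: Reducing cross-task interference in multi-task low-rank adaptation. arXiv:2504.07448, 2025.

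[8] L. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inf. Theory, 1974.

[9] J. Massey, T. Mittelholzer. Welch's bound and sequence sets for code-division multiple-access systems. Sequences II, 1993.

[10] B. Cheung et al. Superposition of many models into one. NeurIPS, 2019.

[11] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. NeurIPS, 2012.

[12] A. McDonald, M. Pontil, D. Stamos. Spectral $k$-support norm regularization. NeurIPS, 2014.

[13] R. Berinde et al. Combining geometry and combinatorics: A unified approach to sparse signal recovery. Allerton, 2008.

[14] M. Forbes, V. Guruswami. Dimension expanders via rank condensers. arXiv:1411.7455, 2014.

[15] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.

[16] J. Tropp. A comparison principle for functions of a uniformly random subspace. Probab. Theory Relat. Fields, 2012.

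[17] J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.

[18] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. Amer. J. Math., 1954.

# Supplementary Material

## A. Proofs

### A.1 Moments of the coded sum

Put $\theta_{jl}=\sum_a\hat\sigma_a\Gamma^a_{jl}u_av_a^\top$ and $\omega=\sum_a\hat\sigma_a^2/R_a$. By (3), $\theta_{jj}=\hat\theta$ and $\sum_l\|\theta_{jl}\|_F^2=K\omega$. Backbone $i$ receives
$$P_i^\top X^{\rm code}Q_i=\sum_{j,l}P_i^\top P_j\,\theta_{jl}\,Q_l^\top Q_i.\tag{7}$$
Two distinct terms differ in one index, and one of the two differing values is not $i$. Negating the corresponding Haar matrix reverses the sign of exactly one term. Hence the terms are uncorrelated, and all except the $(i,i)$ term have mean zero.

For Haar $O$, we have $\mathbb E[OHO^\top]=\mathbb E[O\Sigma O^\top]=(s/n)I$. A term with exactly one index equal to $i$ thus adds at most $(s/n)\|\theta_{jl}\|_F^2$ to the expected loss. A term with neither index equal to $i$ adds $(s/n)^2\|\theta_{jl}\|_F^2$. Therefore
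$$\mathbb E\mathcal L(X^{\rm code})\le L(\hat\theta)+(2\beta+\beta^2)\omega.$$
Since $R_a\le\rho_a$ and $(\rho_a-R_a)^2\le\rho_a$, both $\omega$ and $\|\theta-\hat\theta\|_F^2$ are at most $\Omega(\theta)$. It follows that
$$L(\hat\theta)\le(1+1/\beta)L(\theta)+(1+\beta)\Omega(\theta).$$
As $\beta^2+3\beta+1\le\beta^2(1+4/\beta)$, Theorem 1(a) follows. The same expansion with identity codes gives $\mathbb E\mathcal L(S)=(K-1)(s/n)^2\|T\|_F^2$.

For Sec. 4.3, pair (7) with $\hat\theta$. The two kinds of cross term have second moments at most $\|\theta_{jl}\|_F^2\|\hat\theta\|_F^2/n$ and $\|\theta_{jl}\|_F^2\|\hat\theta\|_F^2/n^2$. Since $\omega\le\|\hat\theta\|_F^2$, the score has variance at most $2K/n+K^2/n^2$. For an outsider, every term is of the second kind.

### A.2 Concentration tools

From here on, $n$ exceeds an absolute constant, as (5) ensures. A *frame* now means a matrix with orthonormal columns.

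We use [15, Theorem 5.17]. Let $m\ge3$, and let $f$ be $\Lambda$-Lipschitz on $SO(m)^K$ for the $\ell_2$ sum of Frobenius distances. Under product Haar measure,
$$\Pr(|f-\mathbb Ef|>t)\le2e^{-cmt^2/\Lambda^2}.\tag{8}$$
A fixed frame with fewer than $n$ columns has the same image distribution under $O(n)$ and $SO(n)$. So (8) also applies to functions of such images under our orientations.

**Lemma A.** *(a) With probability at least $1-2e^{-n}$, $\|\sum_iP_iHP_i^\top\|\le C(1+\beta)$.*

*(b) For a fixed $n\times p$ frame $U$, put $\mathcal U=[P_1U\ \cdots\ P_KU]$. If $0<\varepsilon<1$ and $Kp\le c\varepsilon^2n$, then $\|\mathcal U^\top\mathcal U-I\|\le\varepsilon$ with probability at least $1-2e^{-c\varepsilon^2n}$.*

*Proof.* (a) For a unit vector $w$, the function $(\sum_i\|H^{1/2}P_i^\top w\|^2)^{1/2}$ is 1-Lipschitz with mean at most $\sqrt\beta$. Apply (8), with $t$ a large constant, on a $1/2$-net of size at most $5^n$.

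(b) For unit $w\in\mathbb R^{Kp}$, the function $\|\mathcal Uw\|$ is 1-Lipschitz with second moment $1$. By (8), its variance is at most $C/n$, so its mean lies in $[1-C/n,1]$. Thus $|\|\mathcal Uw\|^2-1|\le\varepsilon/2$ except with probability $2e^{-c\varepsilon^2n}$. Take a union bound over a $1/4$-net of size at most $9^{Kp}$. ∎

We define $\mathcal V=[Q_1V\ \cdots\ Q_KV]$ in the same way.

### A.3 Uniform deviation over the nuclear ball

Write $M_i(X)=H^{1/2}P_i^\top XQ_i\Sigma^{1/2}$.

**Lemma B.** *Let $\beta\ge1$, $K\le n^2$, and $R\le n/2$. Let $h$ be $\Lambda$-Lipschitz in nuclear norm, and put $F(X)=\sum_ih(M_i(X))$. With probability at least $1-Ce^{-n}$,*
$$|F(X)-\mathbb EF(X)|\le C\Lambda\sqrt{\beta\log n}$$
*simultaneously for all $X$ with $\operatorname{rank}X\le R$ and $\|X\|_*\le1$.*

*Proof.* Let $\mathcal G$ be the event that $\sum_iP_iHP_i^\top$ and $\sum_iQ_i\Sigma Q_i^\top$ both have norm at most $C\beta$. Lemma A gives $\Pr(\mathcal G^c)\le4e^{-n}$.

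**Martingale.** Fix $X=B\operatorname{diag}(x)A^\top$, with $n\times R$ frames $B,A$ and singular values $x_\ell$. The frames $B_i=P_i^\top B$ and $A_i=Q_i^\top A$ are independent and uniform.

Let $F_{m,m'}$ be the conditional mean of $F(X)$ given the first $m$ columns of every $B_i$ and the first $m'$ columns of every $A_i$. The other columns are conditionally uniform on the orthogonal complements. Hence $F_{m,m'}$ depends on $X$ only through $x$, the first $m$ columns of $B$, and the first $m'$ columns of $A$.

Put $m_j=\min\{2^j-1,R\}$ and $t_j^2=\sum_{\ell\ge2^j}x_\ell^2$. We pass from $F_{0,0}=\mathbb EF$ to $F_{R,R}=F$ by two steps at each level $j\ge0$ with $2^j\le R$:
$$(m_j,m_j)\to(m_{j+1},m_j)\to(m_{j+1},m_{j+1}).$$

**One step.** Consider a level-$j$ step that reveals columns of the $B_i$, with any number $m'\le R$ of columns of the $A_i$ known. Steps on the other side are symmetric.

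Given the past, represent the unknown columns of $B_i$ as $E_iO_iW_i$, where:

- $E_i$ is a frame spanning the complement of the known columns;
- $O_i$ is Haar on $SO(n-m_j)$;
- $W_i$ is an independent frame whose first $m_{j+1}-m_j$ columns are fixed and whose other columns form a uniform completion.

The new conditional mean is a function of $(O_i)$, and its average is the old conditional mean. The inequality $\|YZ\|_*\le\|Y\|_F\|Z\|_F$ and Cauchy–Schwarz bound its squared Lipschitz constant by
$$\Lambda^2\sum_{\ell\ge2^j}x_\ell^2\sum_i\mathbb E\big[\|\Sigma^{1/2}A_ie_\ell\|^2\mid\text{past}\big].$$
For an unknown column, the inner sum is at most $Ks/(n-m')\le2\beta$. For the known columns, the condition that every inner sum is at most $C\beta$ is determined by the past and is implied by $\mathcal G$. Applying (8) to pasts that satisfy this condition, the increment $\Delta$ obeys
$$\Pr\big(\mathcal G,\ |\Delta|>C_1\Lambda t_j\sqrt{2^j\beta\log n}\big)\le2e^{-cC_1^2n2^j\log n}.\tag{9}$$

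**Uniformity.** Round each $x_\ell$ down to a multiple of $n^{-5}$, which does not increase $t_j$. At level $j$, approximate the two relevant initial frames from $n^{-4}$-nets of frames in operator norm. Each has fewer than $2^{j+1}$ columns, so there are at most $e^{Cn2^j\log n}$ choices in total. For large $C_1$, a union bound in (9) covers all levels and net points with failure probability at most $Ce^{-n}$.

To control the approximation, let $Y,Y'$ be frames with $\|Y-Y'\|\le\zeta<1/2$. Put
$$J=Y'Y^\top+(I-Y'Y'^\top)(I-YY^\top).$$
Then $JY=Y'$, $J^\top JY=Y$, and
$$J-I=(Y'-Y)Y^\top-Y'(Y'-Y)^\top(I-YY^\top)$$
has norm at most $2\zeta$. The orthogonal polar factor of $J$ therefore maps $Y$ to $Y'$ and lies within $4\zeta$ of $I$. It also couples their uniform completions. Passing to a net point thus changes each $F_{m,m'}$ by at most $CK\Lambda n^{-4}\le C\Lambda n^{-2}$.

**Summation.** Monotonicity gives $t_j\le\sum_{l\ge j}2^{l/2}x_{2^l}$. Hence
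$$\sum_j2^{j/2}t_j\le\frac1{1-2^{-1/2}}\sum_l2^lx_{2^l}\le7\|X\|_*.$$
Adding the increments and the $O(\log n)$ approximation errors proves the lemma. ∎

### A.4 Unavoidable interference

For $1\le k\le R$, obtain $X^{[k]}$ from $X$ by replacing its first $k$ singular values with their mean. Put $N_k(X)=\|X^{[k]}\|_F$. If $\operatorname{rank}X\le R$, then
$$\|X\|_*\le\sqrt R\,N_k(X),\qquad\|X^{[k]}\|\le N_k(X)/\sqrt k.\tag{10}$$

**Lemma C.** *Let $\beta\ge1$, $K\le n^2$, and $R\le n/2$. Put $\mu=1/k+1/s$ and $\delta=(\mu R\log n/\beta)^{1/3}$. With probability at least $1-Ce^{-n}$, every $X$ of rank at most $R$ satisfies*
$$\frac1K\sum_i\|M_i(X)\|_F^2\ge(1-C\delta)\frac{s^2}{n^2}N_k(X)^2.$$

*Proof.* We first bound a fourth moment. For a standard Gaussian $n\times n$ matrix $G$ and fixed $Y$, Wick's formula gives
$$\mathbb E\|YG\Sigma^{1/2}\|_4^4=(s^2+\operatorname{tr}\Sigma^2)\|Y\|_4^4+\operatorname{tr}\Sigma^2\,\|Y\|_F^4\le2s^2\|Y\|_4^4+s\|Y\|_F^4.$$
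It also gives $\mathbb E\|YG\Sigma^{1/2}\|_F^4\le3s^2\|Y\|_F^4$. For an independent copy $G'$, applying these bounds on both sides yields
$$\mathbb E\|H^{1/2}G^\top XG'\Sigma^{1/2}\|_4^4\le4s^4\|X\|_4^4+5s^3\|X\|_F^4.$$
The polar factor $P$ of $G$ is Haar, and $\mathbb E[G\mid P]=\gamma P$ with $\gamma=\mathbb E\|G\|_*/n$. Hölder's inequality, with $\mathbb E\|G\|_F^2=n^2$ and $\mathbb E\|G\|_4^4\le3n^3$, gives $\gamma^2\ge n/3$. By Jensen's inequality,
$$\mathbb E\|M_1(X)\|_4^4\le C(s/n)^4\big(\|X\|_4^4+\|X\|_F^4/s\big).\tag{11}$$

Now set $b=\sqrt{\mu/\delta}$ and define the spectral Huber function
$$h(M)=\max_{\|Z\|\le b}\{2\langle M,Z\rangle_F-\|Z\|_F^2\}=\|M\|_F^2-\sum_a(\sigma_a(M)-b)_+^2.$$
It is convex and $2b$-Lipschitz in nuclear norm. Since $(t-b)_+\le t^2/(4b)$,
$$\|M\|_F^2-\|M\|_4^4/(16b^2)\le h(M)\le\|M\|_F^2.$$

By homogeneity, assume $N_k(X)=n/s$. The function $X\mapsto\mathbb Eh(M_1(X))$ is convex and invariant under permutations of singular values. Averaging the first $k$ values therefore cannot increase it. Using $\mathbb E\|M_1(X^{[k]})\|_F^2=1$, (10), and (11), we obtain
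$$\mathbb Eh(M_1(X))\ge\mathbb Eh(M_1(X^{[k]}))\ge1-C\mu/b^2=1-C\delta.$$
Finally, apply Lemma B after rescaling the nuclear ball of radius $\sqrt R\,n/s$. Uniformly in $X$, the average of $h(M_i(X))$ differs from its mean by at most $Cb\sqrt{R\log n/\beta}=C\delta$. ∎

### A.5 Proof of the lower bound

**Lemma D.** *Let $U,V$ be $n\times p$ frames, let $k=\min\{R,K\}$, and let $\operatorname{rank}X\le R$. Then $\bar\theta=K^{-1}\sum_iUU^\top P_i^\top XQ_iVV^\top$ satisfies*
$$K^2\Omega(\bar\theta)\le\|\mathcal U\|^2\|\mathcal V\|^2N_k(X)^2.$$

*Proof.* Rotate $U,V$ within their spans so that $\bar\theta=U\operatorname{diag}(\sigma)V^\top$. Given $g\in[0,\infty)^p$, repeat each entry $K$ times. Let $z$ list the $R$ largest resulting values in decreasing order, padded with zeros. Then $z_1=\dots=z_k$, and $\|z\|^2=\max_\rho\sum_a\rho_ag_a^2$ over the allocations in (1).

Von Neumann's trace inequality gives
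$$K\sum_a\sigma_ag_a=\langle X,\mathcal U(I_K\otimes\operatorname{diag}g)\mathcal V^\top\rangle_F\le\|\mathcal U\|\|\mathcal V\|\sum_\ell\sigma_\ell(X)z_\ell.$$
The last sum is unchanged when $X$ is replaced by $X^{[k]}$, so it is at most $N_k(X)\|z\|$. The allocations form a compact convex set, and the minimax theorem gives
$$\Omega(\bar\theta)=\min_\rho\sup_g\sum_a(2\sigma_ag_a-\rho_ag_a^2)=\sup_g\Big\{2\sum_a\sigma_ag_a-\|z\|^2\Big\}.$$
Insert the previous bound and maximize over $\|z\|$. ∎

*Proof of Theorem 1(b).* It suffices to prove the bound $1-7\varepsilon$ for $\varepsilon<1/7$.

Round the nonzero eigenvalues of $H,\Sigma$ down to powers of $e^{-\varepsilon}$, obtaining $H',\Sigma'$. The corresponding loss satisfies $e^{-2\varepsilon}L\le L'\le L$. Each rounded factor has at most $3+\varepsilon^{-1}\log\kappa$ eigenspaces.

Project the column space of $T$ onto the eigenspaces of $H'$. These projections span an $H'$-invariant subspace containing that column space. Do the same for the row space and $\Sigma'$, and add eigenvectors to equalize dimensions. We obtain deterministic frames $U,V$ with
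$$p\le3r\varepsilon^{-1}\log(e\kappa)$$
columns and $T=UU^\top TVV^\top$. By (5), $Kp\le3c\varepsilon^2n$ and $p/s=Kp/(n\beta)\le\varepsilon$.

The matrices $H'(I-UU^\top)$ and $\Sigma'(I-VV^\top)$ are positive semidefinite, with traces at least $s_1=(1-2\varepsilon)s$. Scale them down to matrices $H_1,\Sigma_1$ of trace $s_1$. Dropping the off-diagonal blocks gives
$$L'(Y)\ge L'(UU^\top YVV^\top)+\|H_1^{1/2}Y\Sigma_1^{1/2}\|_F^2.\tag{12}$$

Average (12) over $Y=P_i^\top XQ_i$. Apply Jensen's inequality to the first term. To the second, apply Lemma C for $H_1,\Sigma_1$ with $k=\min\{R,K\}$. Condition (5) makes its error $C\delta$ at most $\varepsilon$. Lemma A gives $\|\mathcal U\|^2,\|\mathcal V\|^2\le1+\varepsilon$.

These events hold together with the stated probability. On them, Lemma D shows that every $X$ of rank at most $R$ satisfies
$$\mathcal L(X)\ge e^{-2\varepsilon}L(\bar\theta)+\frac{(1-\varepsilon)(1-2\varepsilon)^2}{(1+\varepsilon)^2}\beta^2\Omega(\bar\theta)\ge(1-7\varepsilon)\Phi_R.$$

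For the final assertion, (5) with $\varepsilon\to0$ forces $\beta\to\infty$ and $\varepsilon^2n\to\infty$. Both ratios are nonnegative, have mean at most $1+o(1)$, and exceed $1-o(1)$ with probability tending to one. They therefore converge to $1$. ∎

### A.6 Proof of the rank regimes

**Formula (6).** Put $\alpha=\langle\theta,T\rangle_F$. Then $L(\theta)\ge(1-\alpha)^2$. Von Neumann's inequality and Cauchy–Schwarz give
$$r\alpha^2\le\Big(\sum_{a\le r}\sigma_a(\theta)\Big)^2\le\min\{R,Kr\}\,\Omega(\theta).$$
Equality holds throughout for $\theta=\alpha T$. Minimizing over $\alpha$ gives (6).

**Part 1.** If $Ks\le n$, the subspaces $P_i\operatorname{ran}H$ are almost surely linearly independent, as are the subspaces $Q_i\operatorname{ran}\Sigma$. Factor $T=BA^\top$ with $r$ columns, where $HB=B$ and $\Sigma A=A$. We can then solve $HP_i^\top\hat B=B$ and $\Sigma Q_i^\top\hat A=A$ for all $i$ simultaneously. The update $\hat B\hat A^\top$ has zero loss.

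**Part 2.** For fixed $\zeta\in(0,1)$, take $R\sim(1\pm\zeta)r\beta^2(1-\eta)/\eta$. Then
$$R/K=O(Ks^2/n^2)\to0,\qquad R\log n/(s\beta)=O(K\log n/n)\to0.$$
Hence (5) holds with $\varepsilon\to0$. By Theorem 1 and (6), the two limiting losses lie on opposite sides of $\eta$. Monotonicity of $\mathcal E_R$ completes the proof.

**Part 3, upper bound.** Take $R=s\lceil K/\lfloor n/s\rfloor\rceil$, so that $R\le3\beta s\le n$. Restrict $X$ to be supported on its first $R$ rows. These rows contain $K$ disjoint $s\times s$ blocks.

If the orientations select distinct blocks, the linear map $X\mapsto(M_i(X))_i$ has full rank $Ks^2$. Coordinate sign changes give such an example in every connected component of $O(n)^{2K}$. On each component, some maximal minor is therefore a nonzero analytic function. The map has full rank almost surely, so $\mathcal E_R=0$.

**Part 3, lower bound.** Write $T=UV^\top/\sqrt r$ with frames $U,V$, so that $S=\mathcal U\mathcal V^\top/\sqrt r$. Condition on $\mathcal V$. For unit vectors $w,w'$, the function $w^\top\mathcal U\mathcal V^\top w'$ is centered and $\|\mathcal V\|$-Lipschitz.

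Applying (8) on two $1/4$-nets gives $\|\mathcal U\mathcal V^\top\|\le C\|\mathcal V\|$ with high probability. Lemma A(a), applied to $VV^\top$, then gives $\|S\|^2\le C(1+K/n)$.

Take $k=R=\lfloor c_\eta\beta s/\log n\rfloor$. Inequality (12) holds for $L$ with $H_1=H-UU^\top$ and $\Sigma_1=\Sigma-VV^\top$, whose traces equal $s-r\ge s/2$. For small $c_\eta$, Lemma C applies with $C\delta\le1/2$.

Put $\alpha=\langle X,S\rangle_F/K$. Then $N_R(X)^2=\|X\|_*^2/R\ge K^2\alpha^2/(R\|S\|^2)$. Consequently,
$$\mathcal L(X)\ge(1-\alpha)^2+y\alpha^2\ge\frac y{1+y},$$
where
$$y=\frac{\beta^2}{8R\|S\|^2}\ge\frac c{c_\eta}\,\frac{K\log n}{n+K}\ge\frac c{2c_\eta}.$$
For sufficiently small $c_\eta$, this gives $\mathcal E_R>\eta$. ∎

### A.7 Proof of the truncation bound

Write $T=\sigma_1u_1v_1^\top+\sigma_2u_2v_2^\top$ and $S^{(a)}=\sum_iP_iu_av_a^\top Q_i^\top$. Apply Lemma A(b) on both sides with $\varepsilon\to0$ slowly. With probability tending to one, the first $K$ singular values of $S$ are $\sigma_1+o(1)$, and $\|S^{(1)}\pm S^{(2)}\|\le1+o(1)$.

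For $1\le R\le K$, put $W=S_R/\|S_R\|_*$ and $w_a=\langle W,S^{(a)}\rangle_F$. Uniformly in $R$,
$$|w_1|+|w_2|\le1+o(1),\qquad\sigma_1w_1+\sigma_2w_2=\frac{\|S_R\|_F^2}{\|S_R\|_*}=\sigma_1+o(1).$$
Since $\sigma_1>\sigma_2$, these relations force $w_1=1+o(1)$ and $w_2=o(1)$.

Project each response onto $u_1v_1^\top$ and $u_2v_2^\top$, and apply Jensen's inequality. For every real $t$,
$$\mathcal L(tKW)\ge\sum_{a=1}^2(tw_a-\sigma_a)^2\ge\frac{(\sigma_2w_1-\sigma_1w_2)^2}{w_1^2+w_2^2}=\sigma_2^2-o(1).$$
Finally, $\Phi_R\le\beta^2\|T\|_*^2/R\le2\beta^2/R$ for $R\le K$. Theorem 1(a) then gives the stated bound for the coded sum. ∎
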